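# Local maxima of the likelihood in functional systems of measurement error models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional systems of measurement error models are used to calibrate several platforms against one another. Their likelihood is unbounded, and for two or three platforms it has been reported to have no local maximum. In this article, we ask what happens when more platforms are added. Three platforms never give a local maximum, whatever the data and the pattern of missing measurements, but four can. For any number of platforms, the large-sample likelihood has at most one local maximum. It has none if the best platform holds a third or more of the total precision. It has one if that share is below an explicit threshold, which tends to a quarter as the signal grows. At this maximum, every error variance is underestimated by a factor smaller than 3, and the calibrated expression levels have efficiency above 3/4. The constants 1/3, 1/4, 3 and 3/4 are all sharp.

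## 1. Introduction

Gene expression can be measured on several platforms, none of which is free of error. Sun, Kuczek and Zhu (2014) combined qRT-PCR, microarray and RNA-Seq data through a *functional system* of measurement error (ME) models. In such a system, the true expression levels are fixed unknowns, and each platform has its own shift, scale and error variance. The number of platforms is the *order* of the system.

Likelihood estimation for these systems has long been known to be troublesome. A functional system is the one-factor case of the fixed-score model of Lawley (1942), whose likelihood is unbounded [Anderson and Rubin (1956)]. A local maximum could still provide an estimate. However, Solari (1969) showed that the solution of the likelihood equations in order 2 is a saddle point; see also Willassen (1979). Sun, Kuczek and Zhu stated, without proof, that local maxima are generally absent in order 3 as well. They therefore adopted a two-step approach based on the structural estimates of Barnett (1969), and suggested extending it to higher orders.

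Less is known about the likelihood in higher orders. Hawkins and Kraker (2026), who also let the variances depend on the level, report that iterating the likelihood equations generally drives one variance to zero. For known shifts and scales, Laureti et al. (2006) used the same iteration successfully with many raters and expanded its bias as the number of raters grows. De Kerchove and Van Dooren (2007) pointed out that this iteration can have several solutions. To our knowledge, no criterion separating these outcomes has been given.

We therefore ask which functional systems have a local maximum, and what that maximum estimates. The answer depends on the *effective order*, which is the total precision of the platforms divided by the precision of the best one. It must exceed 3, and for a strong signal slightly more than 4 is enough.

Section 2 defines the models and states the results. Section 3 applies them to the published estimates for the three gene expression platforms, and Section 4 discusses what remains open. All proofs are in the supplementary material at the end of the article.

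## 2. Measurement error models and likelihood

Suppose that platform $i$ measures a nonempty set $\mathcal A_i$ of genes, with

$$X_{ij}=\alpha_i+\beta_i\mu_j+\varepsilon_{ij}\qquad(1\le i\le p,\ j\in\mathcal A_i).\tag{2.1}$$

Here $p\ge2$, and the errors are independent $N(0,\sigma_i^2)$ variables. Platform 1 is the reference, so $\alpha_1=0$ and $\beta_1=1$. All other parameters are unknown. Local maxima, strict or not, are taken over all these parameters with the variances positive. Their coordinates are marked by tildes.

### 2.1. Systems of order at most 3

**Proposition 1.** *If $p\le3$ and there are at least two genes, the likelihood has no local maximum, for any data and any sets $\mathcal A_i$.*

This proves the statement of Sun, Kuczek and Zhu with no exceptional data sets, and it covers their nested design.

### 2.2. Systems of higher order

From now on, all platforms measure the same $n$ genes, $p$ is fixed and $n\to\infty$. We assume that every $\beta_i\ne0$, and that the mean and variance of $\mu_1,\dots,\mu_n$ converge to $\bar\mu$ and $\Delta>0$. Define

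$$s_i=\frac{\Delta\beta_i^2}{\sigma_i^2},\qquad \Gamma=\sum_i s_i,\qquad \eta=\frac{\Gamma}{\max_i s_i}.$$

Thus $\Gamma$ is the total signal-to-noise ratio and $\eta\le p$ is the effective order. With known structural parameters, the best linear unbiased estimate of $\mu_j$ has variance $\gamma=\Delta/\Gamma$. Hence $\eta$ is also the factor by which calibration reduces the variance of the best platform.

Write a trial value of the $i$th variance as $\sigma_i^2/w_i$. Section S.2 shows that the normalized profile log-likelihood converges to

$$\Lambda(w)=\sum_i\{\log w_i-(1+s_i)w_i\}+\lambda(w),\qquad w\in(0,\infty)^p,$$

where $\lambda=\lambda(w)>\max_iw_i$ is determined by

$$\sum_iq_i=1,\qquad q_i=s_iy_i,\qquad y_i=\frac{w_i}{\lambda-w_i}.\tag{2.2}$$

We call a stationary point of $\Lambda$ *stable* if its Hessian is negative semidefinite, and a *regular maximum* if its Hessian is negative definite.

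**Proposition 2.** *For every $p$ and every $s\in(0,\infty)^p$, the function $\Lambda$ has at most one stable point $w^*$.*

(i) *If there is no stable point, the probability that the likelihood has a local maximum tends to 0.*

(ii) *If $w^*$ is a local maximum of $\Lambda$, that probability tends to 1. Moreover, $\sigma_i^2/\tilde\sigma_i^2\to w_i^*$ in probability, uniformly over all local maxima of the likelihood.*

(iii) *If $w^*$ is a regular maximum, the probability of exactly one local maximum tends to 1.*

(iv) *For $s$ outside a closed set of measure zero, any stable point is a regular maximum. If the largest $s_i$ is unique, any local maximum of $\Lambda$ is regular.*

To decide which case occurs, let $\eta^*(\Gamma)$ be the infimum of those $\eta$ for which some $t\in(1,\eta)$ satisfies

$$(t-1)(\eta-t)\Big\{1+\frac{\eta-t}{(\eta-1)\Gamma}\Big\}>t\Big(1+\frac t\Gamma\Big)^2.\tag{2.3}$$

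**Proposition 3.** *We have $4+4/\Gamma\le\eta^*(\Gamma)<4+8/\Gamma$, and the following statements hold.*

(i) *If $\eta<3+2/\Gamma$, then $\Lambda$ has no stable point.*

(ii) *If $\eta>\eta^*(\Gamma)$, then $\Lambda$ has a local maximum.*

(iii) *If all $s_i$ are equal, a stable point exists exactly when $p\ge3+2/\Gamma$. For every $p\ge4$, there are systems with a regular maximum and with $\eta$ arbitrarily close to 3.*

(iv) *For every $\Gamma>0$ and $1<\eta<\eta^*(\Gamma)$, some system with these values has no stable point.*

Thus $\eta^*(\Gamma)$ is the best sufficient threshold that depends only on $\Gamma$. By (i), a platform holding a third of the total precision rules out a local maximum in large samples, however many other platforms there are.

### 2.3. Parameter estimation

Suppose that $\Lambda$ has a local maximum $w^*$, and evaluate $y_i$ and $q_i$ there. The limits below are in probability.

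**Structural parameters.** For equally precise platforms, $w_i^*=p/(p-1)$, which is the bias found by Neyman and Scott (1948). In general, the bias is greatest for the best platform.

**Proposition 4.** *The numbers $w_i^*$ and $y_i$ are ordered exactly as the $s_i$, including ties, and*

$$\tilde\sigma_i^2\to\frac{\sigma_i^2}{w_i^*},\qquad 1<w_i^*<3,\qquad \tilde\beta_i\to\beta_i\,\frac{1+y_i}{1+y_1}.$$

*The constant 3 cannot be lowered.*

Every variance estimate is therefore inconsistent. A slope estimate is consistent only if its platform is exactly as precise as the reference.

**Incidental parameters.** Let $\mu_j^*=\sum_iq_i(X_{ij}-\alpha_i)/\beta_i$, which is unbiased for $\mu_j$.

**Proposition 5.** *For each fixed gene $j$,*

$$\tilde\mu_j=\bar\mu+\frac{1+y_1}{1+\sum_iq_iy_i}(\mu_j^*-\bar\mu)+o_p(1),\qquad \gamma\le\operatorname{Var}(\mu_j^*)<\tfrac43\gamma.$$

*The constant $4/3$ cannot be lowered.*

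Apart from a change of scale common to all genes, the likelihood estimates thus have efficiency above 3/4.

## 3. Application and results

Sun, Kuczek and Zhu estimated $\sigma_i^2/\beta_i^2$ for qRT-PCR, microarray and RNA-Seq. The values were 0.7945, 2.0635 and 1.0157 in the Brain sample, and 0.6685, 1.7638 and 0.9435 in the universal human reference (UHR) sample. Treating these as true, we add hypothetical platforms with independent errors, each as precise as RNA-Seq.

**Table 1.** *Effective order after adding platforms*

| Order $p$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Brain | 2.17 | 2.95 | 3.73 | 4.51 |
| UHR | 2.09 | 2.80 | 3.50 | 4.21 |

By Proposition 3(i), a fourth platform would not produce a large-sample local maximum in either sample. With six platforms, $\eta\ge4+8/\Gamma$ holds when $\Delta\ge2.8$ for Brain and $\Delta\ge6.0$ for UHR. The likelihood then has exactly one local maximum with probability tending to 1.

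## 4. Discussion

The absence of local maxima for all data is special to orders 2 and 3. In higher orders, it persists in large samples when one platform dominates, as is typical of calibration against a gold standard. When a local maximum does appear, it is inconsistent for the variances. These results support the two-step approach in every order.

Between the thresholds of Proposition 3, uniqueness still holds, but we have no closed-form criterion for existence. For $p\ge4$, our results are asymptotic and assume complete data. Nested designs and errors shared between laboratories remain to be studied.

## Supplementary material

### S.1. Proof of Proposition 1

Suppose that a local maximum exists. Let $n_i=|\mathcal A_i|$ and

$$R_i(\mu)=\sum_{j\in\mathcal A_i}(X_{ij}-\tilde\alpha_i-\tilde\beta_i\mu_j)^2.$$

Then $R_i(\tilde\mu)=n_i\tilde\sigma_i^2>0$, and $\tilde\mu$ locally minimizes $\sum n_i\log R_i(\mu)$. Drop the terms with $\tilde\beta_i=0$, which are constant. The term $i=1$ remains.

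Let $x_i$ have coordinates $(X_{ij}-\tilde\alpha_i)/\tilde\beta_i$ on $\mathcal A_i$ and $\tilde\mu_j$ elsewhere. Then $R_i(\mu)\le\tilde\beta_i^2\|\mu-x_i\|^2$, with equality at $\tilde\mu$. Hence $\tilde\mu$ also locally minimizes $F(\mu)=\sum n_i\log\|\mu-x_i\|$.

Stationarity makes $\tilde\mu$ a weighted average of the $x_i$. There are at most three of them, so all these points lie in a two-dimensional plane. On that plane, with the $x_i$ removed, $F$ is harmonic and nonconstant. As in Earnshaw's theorem in electrostatics, the minimum principle gives a contradiction. ∎

### S.2. Reduction of the likelihood

Let $z_i\in\mathbb R^n$ have coordinates $\operatorname{sign}(\beta_i)(X_{ij}-\bar X_i)/(\sigma_i\sqrt n)$, and let $S=(z_i^\top z_k)$. Then $S\to S^0=I+bb^\top$ in probability, where $b_i=\sqrt{s_i}$. For $n>p$, $S$ is almost surely nonsingular.

At a stationary point, $\tilde\mu$ is nonconstant. Otherwise the equations for $\mu$ would make $\sum_i\tilde\beta_i\tilde\sigma_i^{-2}X_{ij}$ constant in $j$, and $S$ would be singular. Let $u$ be the centered expression vector scaled to unit length, and regress each platform on $1$ and $u$. Up to a constant, $2/n$ times the log-likelihood becomes

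$$G(w,u)=\sum_i\big[\log w_i-w_i\{S_{ii}-(z_i^\top u)^2\}\big].$$

Local maxima of the likelihood correspond bijectively to local maxima of $G$ with $z_1^\top u>0$. At such a point, $u$ is a leading eigenvector of $\sum w_iz_iz_i^\top$. With $W=\operatorname{diag}(w)$, put

$$\Lambda_S(w)=\max_uG(w,u)=\sum_i(\log w_i-w_iS_{ii})+\lambda_{\max}(W^{1/2}SW^{1/2}).$$

**Derivatives.** Consider a stationary point of $G$ at which $u$ is a leading eigenvector, with eigenvalue $\lambda$. Define

$$r_i=\sqrt{w_i}\,z_i^\top u,\quad e_i=\sqrt{w_i}\,z_i-r_iu,\quad\kappa=1/\lambda,\quad P_i=\kappa r_i^2,\quad\nu_i=\kappa+2P_i.$$

Then $\|e_i\|=1$, $\sum P_i=1$ and $\sum r_ie_i=0$. The Gram matrix of the $e_i$ is $E=W^{1/2}SW^{1/2}-rr^\top$, and $Er=0$.

Move $w_i$ along $w_i(1+\tau h_i)$, and move $u$ along a great circle with velocity $\delta$. With $c_i=e_i^\top\delta$, differentiation at $\tau=0$ gives

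$$G''=-\sum(h_i-2r_ic_i)^2+2\lambda\Big(\sum\nu_ic_i^2-\|\delta\|^2\Big),\tag{S1}$$

$$G'''=2\sum h_i^3+6\sum h_ic_i^2-6\lambda\|\delta\|^2\sum P_ih_i.\tag{S2}$$

The Hessian is therefore negative semidefinite exactly when $\sum\nu_ie_ie_i^\top\preceq I$, that is, when

$$E\preceq\operatorname{diag}(1/\nu_i).\tag{S3}$$

It is negative definite when this inequality is strict. If the leading eigenvalue is simple, the same criteria apply to $\Lambda_S$.

**Compactness.** Condition (S3) gives $\nu_i\le1$, so $P_i<1/2$. Since $w_iS_{ii}=1+\lambda P_i$,

$$1\le w_iS_{ii}\le\sum_{k\ne i}w_kS_{kk}.$$

The second eigenvalue of $W^{1/2}SW^{1/2}$ is at most $\operatorname{tr}E=p$. Hence the second largest $w_i$ is at most $p/\lambda_{\min}(S)$. As $S$ ranges over a compact set of positive definite matrices, all points satisfying (S3) thus have $w$ in one compact subset of $(0,\infty)^p$.

**The limit.** For $S=S^0$, take any vectors $z_i$ with this Gram matrix. Now $W^{1/2}SW^{1/2}$ is a rank-one perturbation of $W$. Its leading eigenvalue is simple and solves (2.2), so $\Lambda_{S^0}=\Lambda$. We may take $r_i$ positive and proportional to $\sqrt{w_is_i}/(\lambda-w_i)$.

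For any $w$, define $\kappa$ and $P_i$ as above, and put

$$Y_i=1+y_i,\quad V=\sum q_iY_i=1+\sum s_iy_i^2,\quad U_i=\sqrt V/Y_i,\quad K=(1-\kappa)\sqrt V.$$

Then $w_i=y_i/(\kappa Y_i)$, $P_i=q_iY_i/V$ and $w_i\,\partial\lambda/\partial w_i=\lambda P_i$. Consequently,

$$\frac{\partial\Lambda}{\partial w_i}=\frac{\kappa Y_i}{y_i}+\frac{s_iY_i^2}V-1-s_i=\frac{\lambda}{w_i\sqrt V}\Big\{\frac{q_i}{U_i}+(1-q_i)U_i-K\Big\}.\tag{S4}$$

This derivative has the sign of $P_i+(1-q_i)/Y_i-(1-\kappa)$. At a stationary point,

$$E_{ik}=w_i1_{\{i=k\}}-r_ir_k(1-U_iU_k),\qquad E\preceq(\max_iw_i)(I-\kappa rr^\top),\tag{S5}$$

where the inequality follows from eigenvalue interlacing.

Suppose that index 1 maximizes both $w_i$ and $P_i$ at a stationary point. By (S3) and (S5), the point is stable if $\nu_1w_1\le1$, which is equivalent to

$$2P_1y_1\le\kappa.\tag{S6}$$

It is a regular maximum if (S6) is strict.

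We also need an algebraic equivalence. For $0<q<1$, $Y=1+y>1$ and $Y_*=1+y_*>1$,

$$\frac1{Y_*}\le\frac{1-q}Y+\frac{qY}{qY+(1-q)Y_*}\iff(y-y_*)Y_*(1-q)^2\le qY^2y_*.\tag{S7}$$

The equality cases correspond. To verify this, set $\theta=Y/Y_*$ and use

$$(\theta-1+q)\{1+q(\theta-1)\}=q\theta^2+(\theta-1)(1-q)^2.$$

### S.3. Properties of stable points

The function $\Lambda$ does not single out the reference platform. In Sections S.3–S.5 we relabel so that $s_1\ge\dots\ge s_p$.

**Lemma 1.** *At a stable point, $0<K<1$, $q_i<1/2$, $U_i<1$ and $\nu_i<1$. With $y_0=\kappa/(1-\kappa)$, we also have $y_0<y_i<3y_0$ and $1<w_i<3$.*

*Proof.* Put $Q_i=q_i/U_i=P_i\sqrt V$. From $\nu_i\le1$ and (S4),

$$0<Q_i\le K/2,\qquad Q_i(K-Q_i)=q_i(1-q_i),\qquad\sum Q_i=\sqrt V>1.$$

Thus $U_i$ is the larger root of $(1-q_i)U^2-KU+q_i$. If $K\ge1$, this quadratic is nonpositive at 1. Then every $U_i\ge1$ and $\sum Q_i\le1$, which is false. Hence $K<1$, and so $q_i\ne1/2$.

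Let $Q(q)$ be the smaller root of $Q(K-Q)=q(1-q)$. It satisfies

$$(1-q/Q)(1-q-Q)=1-K.\tag{S8}$$

For $q<1/2$, it follows that $Q>q$ and that both $Q$ and $Q/q$ increase with $q$. If some $q_i>1/2$, then $\sum_{k\ne i}Q_k\le Q(1-q_i)=Q_i$. This gives $\sqrt V\le2Q_i<1$, a contradiction. Therefore all $q_i<1/2$ and all $U_i<1$.

Since $E_{ii}=1$, (S5) gives $w_i-1=r_i^2(1-U_i^2)>0$, or equivalently $y_i>y_0$. For $i\ne k$, the $2\times2$ minors in (S3) give

$$(1/\nu_i-1)(1/\nu_k-1)\ge r_i^2r_k^2(1-U_iU_k)^2\ge(w_i-1)(w_k-1).\tag{S9}$$

In particular, $\nu_i<1$.

Let $Y_0=1+y_0=1/(1-\kappa)$ and $\theta=Y_i/Y_0$. Stationarity and $P_i\le(1-\kappa)/2$ give $\theta\le2(1-q_i)$. Also $V\ge q_iY_i+(1-q_i)Y_0$, so (S7) applies with $y_*=y_0$. It yields

$$\frac{y_i}{y_0}-1=\theta-1+\frac{\theta-1}{y_0}\le\theta-1+\frac{q_i\theta^2}{(1-q_i)^2}\le1+2q_i<2.$$

Finally, $w_i=(y_i/y_0)(Y_0/Y_i)<3$. ∎

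This proof provides a parametrization. Let $\mathcal D$ consist of the pairs $(q,K)$ with $\sum q_i=1$, $0<q_i<1/2$ and $2\sqrt{q_i(1-q_i)}<K<1$. On $\mathcal D$, define

$$Q_i=Q(q_i),\quad\sqrt V=\sum Q_i,\quad y_i=\frac{\sqrt VQ_i}{q_i}-1,\quad s_i=\frac{q_i}{y_i},\quad\kappa=1-\frac K{\sqrt V}.\tag{S10}$$

These functions are positive and real analytic. By (S4), they define a system and a stationary point $w_i=y_i/(\kappa Y_i)$. Every stable point arises in this way.

**Lemma 2.** *At a stable point, $y_i$, $w_i$ and $P_i$ are ordered exactly as $s_i$. For $i\ne k$,*

$$P_iy_k(Y_i+Y_k)\le\kappa Y_i.\tag{S11}$$

*Proof.* By (S4), $\kappa/y_i+s_i(Y_i^2/V-1)=1-\kappa$, and $Y_i^2>V$ by Lemma 1. Thus $y_i=y_k$ implies $s_i=s_k$. In that case (S9) gives $\nu_iw_i\le1$, which is (S11).

Suppose that $D=y_i-y_k>0$, and put $\Sigma=Y_i+Y_k$. Subtracting the two stationarity equations gives

$$D\Big(\frac\kappa{y_iy_k}-\frac{s_i\Sigma}V\Big)=(s_i-s_k)\Big(\frac{Y_k^2}V-1\Big),$$

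$$D\Big(\frac\kappa{y_iy_k}-\frac{s_k\Sigma}V\Big)=(s_i-s_k)\Big(\frac{Y_i^2}V-1\Big).$$

Hence both $\kappa Y_i-P_iy_k\Sigma$ and $\kappa Y_k-P_ky_i\Sigma$ have the sign of $s_i-s_k$. It remains to exclude $s_i\le s_k$. In that case,

$$\nu_iw_k\ge a:=1+\frac D{Y_k\Sigma},\qquad\nu_kw_i\ge1-\frac D{Y_i\Sigma}>\frac1a,$$

where the last inequality uses $\Sigma>1$. The left side of (S9) is then at most $(w_k/a-1)(aw_i-1)$. Since $a>1$ and $w_i>w_k$, this is less than $(w_i-1)(w_k-1)$, a contradiction. ∎

### S.4. Proof of Proposition 2

We first prove uniqueness when the two best platforms are tied. We then show that a stable point cannot disappear as $s_1$ is lowered to $s_2$.

**Lemma 3.** *If $s_1=s_2$, there is at most one stable point.*

*Proof.* At a stable point, Lemma 2 gives $2P_iy_i\le2P_1y_1\le\kappa$. The strictly convex function

$$f_i(y)=\kappa(1+y)/y+s_i(1+y)^2/V$$

equals $1+s_i$ at $y_i$, where its derivative is $(2P_iy_i-\kappa)/y_i^2\le0$. Hence $f_i>1+s_i$ on $(0,y_i)$.

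Mark a second stable point by bars, labeling the two so that $c=1/V-1/\bar V\ge0$. Suppose that $\bar y\ne y$. Since $\sum s_i(\bar y_i-y_i)=0$, there are indices with $\bar y_i>y_i$ and $\bar y_k<y_k$. For any such pair, $\bar f_i(y_i)>f_i(y_i)$ and $f_k(\bar y_k)>\bar f_k(\bar y_k)$. Therefore

$$c\,s_iy_iY_i<\bar\kappa-\kappa<c\,s_k\bar y_k\bar Y_k\le c\,s_ky_kY_k.$$

By Lemma 2, $s_i<s_k$ and $y_i+\bar y_i<y_k+\bar y_k$. It follows that

$$\bar V-V=\sum s_i(\bar y_i-y_i)(\bar y_i+y_i)<0,$$

contrary to $c\ge0$. Thus $\bar y=y$, and (S4) gives $\bar\kappa=\kappa$. ∎

**Lemma 4.** *Suppose that $s_1>s_2$ and that a stable point has a singular Hessian. Then the kernel is spanned by one vector $v$, which can be chosen so that $D^3\Lambda[v,v,v]>0$ and $\partial_{s_1}D\Lambda[v]>0$.*

*Proof. Step 1: signs in the kernel.* Let $v=(w_ih_i)$ be a nonzero null vector, and put

$$H=\sum P_ih_i,\qquad J=\sum P_iy_i(h_i-H).$$

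Along $v$ we have $\dot\lambda=\lambda H$, $\dot y_i=y_iY_i(h_i-H)$ and $\dot V=2VJ$. Differentiating (S4) gives $\kappa h_i=2P_i\{y_i(h_i-H)-J\}$. Thus $\sum h_i=0$, and

$$(\kappa-2P_iy_i)h_i=-2P_i(Hy_i+J),\qquad(\kappa-2P_iy_i)(H-h_i)=\kappa H+2P_iJ.$$

We can also write

$$H=\sum_{k>1}(P_k-P_1)h_k,\qquad J=\sum_{k>1}P_k(y_1-y_k)(H-h_k).$$

In the rest of the proof, $k$ ranges over $2,\dots,p$. By (S11), $\kappa>2P_ky_1>2P_ky_k$.

Choose the sign of $v$ so that $H\ge0$. If $Hy_1+J<0$, then every $h_k>0$, which makes $H<0$. Hence $Hy_1+J\ge0$, and so $\kappa H+2P_kJ\ge0$. This gives $h_k\le H$, and then $J\ge0$. The numbers $H$ and $J$ cannot both vanish, since that would force $h=0$.

Thus every $h_k<0$ and $h_1>0$. As no nonzero null vector has $h_1=0$, the kernel is one-dimensional. Normalize so that $h_1=1$ and $h_k=-g_k$, where $\sum g_k=1$.

*Step 2: a bound on $H$.* Let $\delta$ be the derivative of the leading eigenvector along $v$. Then (S1) vanishes, and stability gives

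$$h_i=2r_ic_i,\qquad\|\delta\|^2=\sum\nu_ic_i^2,\qquad c_i=\sum_lE_{il}\nu_lc_l.$$

The off-diagonal entries of $E$ are negative by Lemma 1, and $c_1>0>c_k$. Therefore

$$(1-\nu_1)c_1=\sum|E_{1k}|\nu_k|c_k|,\qquad(1-\nu_k)|c_k|\le|E_{1k}|\nu_1c_1.\tag{S12}$$

Multiply the inequality by $r_k$ and sum, using $\sum|E_{1k}|r_k=r_1$. This gives $\sum(1-\nu_k)g_k\le\nu_1$. Since $\nu_k<\nu_1$, we obtain $\nu_1\ge1/2$.

Define

$$\omega_k=\frac{\nu_kc_k^2}{\nu_1c_1^2}=g_k^2\frac{\nu_kP_1}{\nu_1P_k}\ge g_k^2,\qquad\Omega=\sum\omega_k,\qquad B=\sum(\nu_1-\nu_k)\omega_k.$$

Multiplying the inequality in (S12) by $\nu_k|c_k|$ and summing gives $\sum(1-\nu_k)\omega_k\le1-\nu_1$. Hence $0<B\le(1-\nu_1)(1-\Omega)$, and $\Omega<1$. Moreover,

$$2P_k(\omega_k-g_k^2)=\kappa\omega_k(\nu_1-\nu_k)\frac{P_k}{\nu_kP_1}\le\frac{\kappa\omega_k(\nu_1-\nu_k)}{\nu_1}.$$

Using $g_k\ge g_k^2$, and then $\nu_1\ge1/2$, we obtain

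$$2H\le2P_1-2\sum P_kg_k^2\le2P_1(1-\Omega)+B+\frac{\kappa B}{\nu_1}\le(2P_1+1-\nu_1+\kappa)(1-\Omega)=1-\Omega.$$

*Step 3: the third derivative.* At a stationary point, the third derivative along a curve tangent to a null vector depends only on that tangent. So $D^3\Lambda[v,v,v]$ is given by (S2). With $\rho=2P_1/\nu_1<1$, substitution gives

$$\frac{D^3\Lambda[v,v,v]}{2\lambda\nu_1c_1^2}=3-\rho-\sum g_k(3\omega_k-\rho g_k^2)-3H(1+\Omega).$$

The function $g(3\omega-\rho g^2)$ increases for $0\le g\le\sqrt\omega$, and $\sum\omega_k^{3/2}\le\Omega^{3/2}$. The right side is therefore at least

$$(3-\rho)(1-\Omega^{3/2})-\tfrac32(1-\Omega^2)>\tfrac12(1-4\Omega^{3/2}+3\Omega^2)\ge0.$$

The last step is the arithmetic–geometric mean inequality.

*Step 4: the mixed derivative.* From (2.2), $\partial\Lambda/\partial s_1=w_1(Y_1/V-1)$. Its derivative along $v$ is

$$w_1(Y_1/V-1)+w_1(Y_1/V)\{y_1(1-H)-2J\}.$$

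This is positive, because $Y_1\ge V$, $H<1$, $J\le P_1y_1(1-H)$ and $2P_1<1$. ∎

Lemma 4 verifies the hypotheses of the saddle-node theorem [Guckenheimer and Holmes (1983), Theorem 3.4.1] for $\nabla\Lambda$. With these signs, the theorem has two consequences near the singular point. For slightly larger $s_1$ there is no stationary point. For slightly smaller $s_1$ there is a regular maximum, which tends to the singular point. The singular point itself is not a local maximum, since the cubic term is nonzero.

**Continuation.** Fix $s_2,\dots,s_p$. A regular maximum continues locally in $s_1$ by the implicit function theorem. Suppose that its branch has been continued down to, but not including, a value above $s_2$. By compactness, it has a stable accumulation point there. That point cannot be singular, because it is a limit of stationary points with larger $s_1$. So it is regular, and the branch continues.

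Every stable point with $s_1>s_2$ therefore continues as a regular maximum for all smaller values of $s_1$ above $s_2$. Distinct branches cannot meet, by local uniqueness.

**Uniqueness.** By (S3), $p\kappa+2=\operatorname{tr}\sum\nu_ie_ie_i^\top\le p-1$, since the $e_i$ are linearly dependent. We may thus assume $p\ge4$.

Let $\mathcal N$ be the set of $(s_2,\dots,s_p)$ for which the system with $s_1=s_2$ has a stable point with $2P_1y_1=\kappa$. The slice $q_1=q_2$ of $\mathcal D$ is connected and has dimension $p-1$. On it, $2P_1y_1-\kappa$ is analytic.

This function is not identically zero. Indeed, when all $s_i$ are equal, $w_i=p/(p-1)$ is stationary and

$$\nu_1w_1=\frac1{1+\Gamma}+\frac2{p-1},\tag{S13}$$

which is below 1 for large $\Gamma$. Its zero set therefore has measure zero. So does $\mathcal N$, which lies in the smooth image of that set in $\mathbb R^{p-1}$.

Suppose that some system has two stable points. By Lemma 3, $s_1>s_2$. Lowering $s_1$ slightly gives two regular maxima. These persist under small perturbations, so we may assume that $(s_2,\dots,s_p)\notin\mathcal N$.

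Continue both branches as $s_1\downarrow s_2$. By compactness and Lemma 3, they converge to the same stable point. There $2P_1y_1<\kappa$, by (S11) and the definition of $\mathcal N$. By (S6) that point is regular, so two branches contradict local uniqueness.

**Remaining assertions.** For fixed $s_2,\dots,s_p$, continuation and uniqueness allow at most one value $s_1>s_2$ with a singular stable point. The set of systems with such a point is closed by compactness, and has measure zero by Fubini's theorem. Together with Lemma 4, this proves (iv).

For $S$ near $S^0$, all local maxima of the likelihood have $w$ in a fixed compact set. On a neighborhood of that set, the leading eigenvalue is simple, $r_1\ne0$, and $\Lambda_S\to\Lambda$ in $C^2$ as $S\to S^0$. Local maxima of the likelihood then correspond to those of $\Lambda_S$, and all their limit points are stable points of $\Lambda$. This proves (i) and the convergence in (ii).

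A local maximum of $\Lambda$ is strict, since otherwise there would be other local maxima nearby. It therefore persists under small uniform perturbations, which completes (ii). Near a regular maximum, $\Lambda_S$ is eventually strictly concave, which proves (iii). ∎

### S.5. Proof of Proposition 3

**Bounds on $\eta^*$.** The left side of (2.3) increases with $\eta$. Put

$$y_*=\frac{\eta-t}{(\eta-1)\Gamma},\qquad R=\frac{(1+t/\Gamma)^2}{1+y_*}.$$

Then (2.3) reads $\eta(t-1)/t^2>1+(R-1)/t$. The quantity

$$\frac{R-1}t=\frac{2/\Gamma+t/\Gamma^2-y_*/t}{1+y_*}$$

increases with $t$ and exceeds $1/\Gamma$. The function $(t-1)/t^2$ has its maximum $1/4$ at $t=2$. Hence $\eta^*\ge4+4/\Gamma$, and we may always take $t\le2$.

At $t=2$ and $\eta=4+8/\Gamma$, (2.3) reduces to $(\Gamma+4)^2>6\Gamma+16$, which holds. Thus $\eta^*<4+8/\Gamma$.

**Part (i).** At a stable point, (S5) gives $1=E_{11}\le w_1(1-P_1)$, that is, $\kappa Y_1\le y_1(1-P_1)$. For $k>1$, (S11) and $Y_1\ge Y_k$ then give

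$$s_k=\frac{q_k}{y_k}\ge\frac{2q_kY_kP_1}{y_1(1-P_1)}=2s_1Y_1\frac{P_k}{1-P_1}.$$

Summing yields $\eta-1\ge2Y_1$. Finally, $y_1\ge1/\Gamma$ because $\sum s_iy_i=1$.

**Part (ii).** Choose $t\in(1,2]$ satisfying (2.3), and consider the cone

$$\mathcal C=\{w:\ y_i\le t/\Gamma\text{ for all }i\}.$$

It contains the constant vectors, for which $y_i=1/\Gamma$. On $\mathcal C$ we have $q_i\le t/\eta<1/2$, and

$$\Lambda=\sum\log\frac{y_i}{Y_i}+p\log\lambda-\lambda\sum(1-q_i)\frac{y_i}{Y_i}.$$

The last sum is at least $1/\{2(1+\Gamma)\}$. Hence $\Lambda$ attains a maximum on $\mathcal C$. We show that no constraint is active there.

Suppose otherwise. Increasing an inactive $w_k$ slightly raises $\lambda$ and lowers the other $y_i$, so it is feasible. Thus $\partial_k\Lambda\le0$ for every inactive $k$. Scaling $w$ is also feasible, so $\sum w_i\partial_i\Lambda=0$. Some active $i$ therefore has $\partial_i\Lambda\ge0$.

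Put $q=q_i$, $y_*=(1-q)/(\Gamma-s_i)$ and $Y_*=1+y_*$. Here $y_*$ is the $s$-weighted mean of the other $y_k$. The Cauchy–Schwarz inequality gives $V\ge qY_i+(1-q)Y_*\ge Y_*$. Since $\Gamma/s_i\ge\eta$, (2.3) gives

$$(t-1)(1-q)Y_*>qY_i^2.\tag{S14}$$

As $t\le2$ and $V\le Y_i$, we obtain $q/(1-q)<U_i^2<U_i<1$.

For $q<1/2$, the inequality $q/U+(1-q)U<1$ holds exactly when $q/(1-q)<U<1$. Applying (S4) at $i$ therefore gives $K<1$. Applying it at an inactive $k$ then gives $U_k<1$, and hence $U_k<K$.

The smallest $y_k$ is inactive and is at most $y_*$. Consequently,

$$\frac1{Y_*}<1-\kappa\le\frac{1-q}{Y_i}+\frac{qY_i}{qY_i+(1-q)Y_*}.$$

Since $(y_i-y_*)(1-q)/y_*=t-1$, (S7) contradicts (S14). The maximum is therefore interior.

**Part (iii).** For equal $s_i$, combine (i), (S6) and (S13).

For the second claim, use (S10) with $q_1=q_2=q_3=x$ slightly below $1/3$, and with the other $q_i$ equal. Put $a_i=1/(1-2q_i)$ and $A=\sum q_ia_i>3xa_1$. As $K\uparrow1$, (S8) gives $Q_i-q_i\sim(1-K)q_ia_i$. Hence

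$$y_i\sim(1-K)(A+a_i),\qquad\kappa\sim(1-K)(A+1).$$

It follows that

$$\frac{2P_1y_1}\kappa\to\frac{2x(A+a_1)}{A+1}<\frac{2x(1+3x)}{1+x}<1.$$

By (S6), the point is eventually a regular maximum. The limiting $s_i$ are proportional to $q_i/(A+a_i)$, so the limiting $\eta$ tends to 3 as $x\uparrow1/3$.

**Part (iv).** Take $s_1=\Gamma/\eta$, and divide the remainder equally among $p-1$ platforms. For large $p$, the effective order is $\eta$.

Suppose that stable points exist for infinitely many $p$. By Lemmas 1 and 2, $t=\Gamma y_1\in[1,\eta/2]$, and the other $y_k$ all equal $y_*=(\eta-t)/\{(\eta-1)\Gamma\}$. Pass to a subsequence on which $t$ converges. For $k>1$ we have $P_k,q_k\to0$, so (S4) gives $1-\kappa\to1/Y_*$.

The equation for platform 1 now gives equality in (S7), and thus equality in (2.3). This forces $t>1$. Then (2.3) holds strictly for every larger $\eta$, so $\eta\ge\eta^*(\Gamma)$. ∎

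### S.6. Proofs of Propositions 4 and 5

We restore the label 1 to the reference platform. The variance limits, their bounds and the ordering follow from Proposition 2 and Lemmas 1 and 2.

In the limit, $z_i^\top u=r_i/\sqrt{w_i}=\sqrt{s_i}\,Y_i/\sqrt V$. The slope of platform $i$ on $u$ is therefore asymptotically proportional to $\beta_iY_i$. This gives $\tilde\beta_i\to\beta_iY_i/Y_1$.

The likelihood equations give

$$\tilde\mu_j-\bar X_1=\frac{\sum_i\tilde\beta_i\tilde\sigma_i^{-2}(X_{ij}-\bar X_i)}{\sum_i\tilde\beta_i^2\tilde\sigma_i^{-2}}.$$

The limits of $\tilde\beta_i\tilde\sigma_i^{-2}$ are proportional to $q_i/\beta_i$, which proves the expansion in Proposition 5. Furthermore,

$$\frac{\operatorname{Var}(\mu_j^*)}\gamma=\Big(\sum q_iy_i\Big)\Big(\sum\frac{q_i}{y_i}\Big).$$

This is at least 1 by the Cauchy–Schwarz inequality. Kantorovich's inequality bounds it by $(1+M)^2/(4M)$, where $M=\max y_i/\min y_i$. Lemma 1 gives $M<3$, so the ratio is below $4/3$.

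For sharpness, take the family in the proof of Proposition 3(iv), now with $\eta=4+8/\Gamma$. It has a local maximum for all large $p$. Let $p\to\infty$ along a subsequence, so that equality holds in (2.3) and $\kappa\to y_*/Y_*$.

Now let $\Gamma\to\infty$. The equality becomes $(t-1)(4-t)=t$, so $t\to2$. Thus $q_1\to1/2$, $\Gamma y_1\to2$ and $\Gamma y_*\to2/3$. It follows that $w_1^*=y_1/(\kappa Y_1)\to3$, and

$$\frac{\operatorname{Var}(\mu_j^*)}\gamma\to\frac12\cdot2+\frac12\cdot\frac23=\frac43.\qquad∎$$

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **5** 111–150.

Barnett, V. D. (1969). Simultaneous pairwise linear structural relationships. *Biometrics* **25** 129–142.

de Kerchove, C. and Van Dooren, P. (2007). Iterative filtering for a dynamical reputation system. arXiv:0711.3964.

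Guckenheimer, J. and Holmes, P. (1983). *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields.* Springer, New York.

Hawkins, D. M. and Kraker, J. J. (2026). Multiple instrument methods comparison by precision weighted Deming regression. arXiv:2607.11776.

Laureti, P., Moret, L., Zhang, Y.-C. and Yu, Y.-K. (2006). Information filtering via iterative refinement. *Europhys. Lett.* **75** 1006–1012.

Lawley, D. N. (1942). Further investigations in factor estimation. *Proc. Roy. Soc. Edinburgh Sect. A* **61** 176–185.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Solari, M. E. (1969). The "maximum likelihood solution" of the problem of estimating a linear functional relationship. *J. Roy. Statist. Soc. Ser. B* **31** 372–375.

Sun, Z., Kuczek, T. and Zhu, Y. (2014). Statistical calibration of qRT-PCR, microarray and RNA-Seq gene expression data with measurement error models. *Ann. Appl. Stat.* **8** 1022–1044.

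Willassen, Y. (1979). Two clarifications on the likelihood surface in functional models. *J. Multivariate Anal.* **9** 138–149.
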